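# Reducing Wasserstein Regression to Scalar Regression: Polylogarithmically Many Stages Are Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

## Abstract

Distribution-valued outcomes are often predicted by regressing anchor distances or embedding coordinates on the predictors and then decoding a Fréchet mean. We study how much of the accuracy $\delta$ of these regressions can survive decoding in the 2-Wasserstein space over $[0,1]^d$. For $d=1$, one parallel stage gives excess risk $\delta^2$. For every $d\ge2$, we prove that no fixed number of stages can guarantee more than a power of $1/\log(1/\delta)$, whatever features and decoder are used. Any positive power of $\delta$ requires at least of order $\log(1/\delta)/\log\log(1/\delta)$ stages. This holds even for a binary predictor and a Fréchet risk with quadratic growth. With exact expectations, excess risk $\varepsilon$ still requires $\exp(c\varepsilon^{-1/4})$ fixed scalar features. Conversely, under quadratic growth alone, we construct an estimator with $O(\log^2(1/\delta))$ stages and excess risk $O(\delta^2\log^2(1/\delta))$ in every dimension. It needs no anchor coverage, densities, or regularity of transport maps.

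## 1 Introduction

Wearable sensors record thousands of measurements per person, and their empirical distribution is a useful clinical outcome. These distributions are often multivariate. Glucose paired with time of day gives a law on the plane, and triaxial accelerometry gives a law on $\mathbb R^3$. Fréchet regression [21] relates such outcomes to predictors through the conditional minimizer of expected squared distance.

For laws on the line, quantile functions turn this problem into least squares. In higher dimensions, existing approaches impose curvature and smoothness conditions [9], assume a low-dimensional manifold of means [11], or replace the Wasserstein metric by a more tractable one [20]. Matabuena, Luo and Madrid Padilla [17], building on [16], instead fit one neural network to the squared distance from each anchor and predict the anchor with the smallest fitted value. The networks are trained in parallel. Their motivating question is whether the good rates of scalar regression can be carried over to metric-space responses by such a reduction.

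Their risk bound contains the covering radius of the anchors, which decays only logarithmically in Wasserstein space. One might hope to remove this term with better anchors, a better embedding, or a better decoder. We show that no such choice suffices. What decides the question is the number of successive stages in which the regressions are run.

We prove three results.

1. In dimension two or more, every reduction with a bounded number of stages turns polynomial regression accuracy into an at best polylogarithmic risk guarantee.
2. Even without estimation error, the number of fixed scalar features must be exponential in a power of the inverse target risk.
3. A sequential estimator with polylogarithmically many stages recovers the Euclidean relation between regression error and risk, up to logarithms.

### 1.1 Notation

We write $|\cdot|$ for the Euclidean norm and $W$ for the 2-Wasserstein distance. The point mass at $z$ is $\boldsymbol\delta_z$. Positive constants $c,C$ may change between occurrences. They are absolute in the lower bounds. In the upper bounds they may depend on $d$ and on the constants in the assumptions.

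### 1.2 Outline

Section 2 defines reductions and the estimator. Section 3 states the results and compares them with earlier work. Section 4 discusses limitations. All proofs are in the Appendix.

## 2 Methodology

### 2.1 Preliminaries

Let $\Omega=[0,1]^d$, and let $\mathcal Y$ be the compact space of probability measures on $\Omega$ with metric $W$. For a random pair $(X,Y)\in[0,1]^p\times\mathcal Y$, let $P_x$ be the law of $Y$ given $X=x$, and set
$$
M(x,y)=\mathbb E[W^2(Y,y)\mid X=x],\qquad m(x)\in\operatorname*{arg\,min}_{y\in\mathcal Y}M(x,y),\qquad \mathcal R(g)=\int M(x,g(x))\,dP_X(x).
$$
For a single law $P$ on $\mathcal Y$, write $F_P(y)=\mathbb E_PW^2(Y,y)$.

We use Kantorovich duality [25, Theorem 5.10]. For $\mu,y\in\mathcal Y$ there are continuous functions $\varphi_{\mu,y},\psi_{\mu,y}$ on $\Omega$ such that
$$
\varphi_{\mu,y}(z)=\min_{u\in\Omega}\{|z-u|^2-\psi_{\mu,y}(u)\},\qquad W^2(\mu,y)=\int\varphi_{\mu,y}\,d\mu+\int\psi_{\mu,y}\,dy .
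$$
Both can be taken $2\sqrt d$-Lipschitz, with $\varphi_{\mu,y}(0)=0$. These pairs form a compact-valued correspondence with closed graph, so we may fix a measurable selection.

### 2.2 Reductions to scalar regression

**Definition 1.** An *$R$-stage reduction* is given the marginal laws $P_X,P_Y$ and a random seed. At stage $r=1,\dots,R$, it uses these and the earlier fits to choose a measurable map
$$
\Phi_r:[0,1]^p\times\mathcal Y\to\ell_2,\qquad \|\Phi_r\|\le1 .
$$
It then receives a fit $\widehat h_r$ of $h_r(x)=\mathbb E[\Phi_r(x,Y)\mid X=x]$. After the last stage it outputs $\widehat m:[0,1]^p\to\mathcal Y$. The fits are *$\delta$-accurate* if $\int\|\widehat h_r-h_r\|^2dP_X\le\delta^2$ for every $r$.

Each coordinate of $\Phi_r$ is one scalar regression problem. A stage may contain infinitely many of them, and computation is unrestricted.

**Example 1 (Anchors).** Draw $Y_1,\dots,Y_k$ from $P_Y$ and take $\Phi_1(x,y)=(W^2(y,Y_i)/(d\sqrt k))_{i\le k}$. Selecting the smallest fitted coordinate is the rule of [17].

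**Example 2 (Embeddings).** Let $\Phi_1$ be a bounded Hilbert-space representation built from the responses alone, followed by any decoder. This covers ISOMAP coordinates, kernel features, sliced quantiles, and tangent coordinates at the marginal barycenter.

### 2.3 Estimator

The estimator maintains a discrete distribution and improves it in $J$ phases. Each phase learns which portions of mass to move, and how far.

Fix $\eta\in(0,1/2]$ and put $r_j=2^{-j}\sqrt d$ for $0\le j<J$. Choose a finite set $V_j\subset\{v:\eta r_j/2\le|v|\le\sqrt d\}$ with the following property:
$$
\text{if }\eta r_j<|w|\le\sqrt d,\text{ then some }v\in V_j\text{ has }|v|\le|w|\text{ and }|v-w|\le\eta|w|. \tag{1}
$$
Radii in geometric progression with ratio $1-\eta/2$, combined with an $\eta/2$-net of directions, give $|V_j|\le C_{d,\eta}J$. Let $z\oplus v$ be the projection of $z+v$ onto $\Omega$, and set
$$
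\lambda=\frac{\eta^2}{68},\qquad \Lambda=1+\log\frac{8\cdot4^J\max_j|V_j|}{\eta^2},\qquad T=\Big\lceil\frac{\Lambda}{\lambda\eta}\Big\rceil .
$$

All objects below depend on $x$. Start from $\nu_0=\boldsymbol\delta_0$. In phase $j$, abbreviate $(\nu,r,V)=(\nu_j,r_j,V_j)$. Let $\mathcal Q$ be the set of nonnegative arrays on $\operatorname{supp}\nu\times V$ such that
$$
\sum_{z,v}q(z,v)\le1,\qquad \sum_v\frac{r^2}{|v|^2}\,q(z,v)\le(1-\eta)\nu(z)\quad\text{for every }z .
$$
Each $q\in\mathcal Q$ defines a probability measure
$$
\mu_q=\nu+\sum_{z,v}\frac{r^2}{|v|^2}\,q(z,v)\,(\boldsymbol\delta_{z\oplus v}-\boldsymbol\delta_z).
$$
Thus $q$ divides a transport budget $r^2$ among the possible moves. Set $q_1(z,v)=\eta^2\nu(z)/(8|V|)$, which lies in $\mathcal Q$. Then repeat two steps for $t=1,\dots,T$.

1. *Regression.* Obtain a fit $\widehat h$ for the map with coordinates
$$
\Phi(x,y)_{z,v}=\sqrt{\frac{\nu(z)}{4d|V|}}\;\frac{\varphi_{\mu_{q_t},y}(z\oplus v)-\varphi_{\mu_{q_t},y}(z)}{|v|}.
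$$
The Lipschitz bound on the potentials gives $\|\Phi\|\le1$.

2. *Clipped update.* Put
$$
\widehat\ell_t(z,v)=\sqrt{\frac{4d|V|}{\nu(z)}}\,\frac{\widehat h(x)_{z,v}}{|v|},\qquad g_t=\max\{\widehat\ell_t,-2\},\qquad q_{t+1}=\operatorname*{arg\,min}_{q\in\mathcal Q}\operatorname{KL}(q\,\|\,q_te^{-\lambda g_t}),
$$
where $\operatorname{KL}(q\|q')=\sum\{q\log(q/q')-q+q'\}$.

Obtain $\nu_{j+1}$ by rounding the atoms of $T^{-1}\sum_t\mu_{q_t}$ to a fixed grid of at most $C2^{dj}$ points, moving each atom by at most $r/4$. The prediction is $\widehat m(x)=\nu_J$.

## 3 Theory

We use the usual condition that the Fréchet mean is well identified. It is the growth condition in the appendix of [17], with discrepancy $W$.

**Assumption 1.** There is $c_0\in(0,1]$ such that, for $P_X$-almost every $x$,
$$
M(x,y)-M(x,m(x))\ge c_0W^2(y,m(x))\qquad\text{for all }y\in\mathcal Y .
$$

### 3.1 Reductions with few stages

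**Theorem 1.** *Let $d\ge2$, $R\ge1$ and $0<\delta\le1/2$. For every $R$-stage reduction, there are a law of $(X,Y)$ and a rule supplying $\delta$-accurate fits such that*
$$
\mathbb E\,\mathcal R(\widehat m)-\mathcal R(m)\ \ge\ \big\{CR\log(R/\delta)\big\}^{-4R-4}.
$$
*Under this law, $X$ takes two values, the responses are finitely supported, and Assumption 1 holds with $c_0=1/2$.*

In particular, for fixed $a>0$ and small $\delta$, a guarantee of excess risk $\delta^a$ requires
$$
R\ge c\,a\,\frac{\log(1/\delta)}{\log\log(1/\delta)} .
$$

**Remark 1.** Suppose that $R$ is fixed and that each stage has $k\le n^A$ scalar targets bounded by one, each fitted to accuracy $n^{-A}$. Apply Theorem 1 with $\delta=n^{-A}/\sqrt k$. No risk bound below order $(\log n)^{-4R-4}$ can follow from these accuracies. Since $X$ is binary, all regression functions can be taken affine, and $L_2$ accuracy is equivalent to uniform accuracy on the support. Neither compositional structure nor sup-norm control removes the obstruction.

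**Remark 2.** A loss has an *implicit loss embedding* [6] if it equals $\langle\Psi(y'),\Phi(y)\rangle$ for bounded measurable maps into a separable Hilbert space. Regressing $\Phi(Y)$ then gives excess risk $O(\delta)$ in one stage. Luise et al. [15] established this property for entropically regularized transport between histograms. By Theorem 1, it fails for $W^2$ whenever $d\ge2$.

The obstruction persists without estimation error. Let $k_d(\varepsilon)$ be the least $k$ for which there are bounded measurable functions $f_1,\dots,f_k:\mathcal Y\to\mathbb R$ and an arbitrary map $\Psi:\mathbb R^k\to\mathcal Y$ such that
$$
F_P\big(\Psi(\mathbb E_Pf_1,\dots,\mathbb E_Pf_k)\big)\le\min F_P+\varepsilon\qquad\text{for every }P .
$$

**Theorem 2.** *For $d\ge2$ and all sufficiently small $\varepsilon$,*
$$
k_d(\varepsilon)\ge\exp(c\,\varepsilon^{-1/4}).
$$
*The bound remains true if $P$ is restricted to laws with quadratic growth constant $1/2$ whose responses have $O(\varepsilon^{-1/4})$ atoms.*

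The following elementary bounds put both theorems in context. They do not need Assumption 1.

**Proposition 1.** *For $d=1$, one stage achieves excess risk $\delta^2$, and $k_1(\varepsilon)\le\lceil1/\varepsilon\rceil$. For every $d$ and small $\delta,\varepsilon$, one stage with anchors on a net achieves excess risk*
$$
C\Big\{\frac{\log\log(1/\delta)}{\log(1/\delta)}\Big\}^{2/d},
$$
*and $k_d(\varepsilon)\le\exp\{C\varepsilon^{-d/2}\log(1/\varepsilon)\}$.*

For $d\ge2$, no parallel reduction therefore improves on a net of anchors by more than a change in the power of the logarithm.

### 3.2 Theory for the sequential estimator

**Theorem 3.** *Suppose Assumption 1 holds, and take $\eta=c_0/144$. The estimator of Section 2.3 has $JT\le CJ^2$ stages, each with at most $CJ2^{dJ}$ scalar regressions. If $\delta_{j,t}$ is the $L_2(P_X)$ error of the fit at step $t$ of phase $j$, then*
$$
\mathcal R(\widehat m)-\mathcal R(m)\le C\Big\{4^{-J}+\frac JT\sum_{j=0}^{J-1}\sum_{t=1}^T\delta_{j,t}^2\Big\}. \tag{2}
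$$
*In particular, let $\delta\le1/2$ and $J=\lceil\log_2(1/\delta)\rceil$. Then $O(\log^2(1/\delta))$ stages of $\delta$-accurate fits give*
$$
c_0\int W^2(\widehat m,m)\,dP_X\le\mathcal R(\widehat m)-\mathcal R(m)\le C\delta^2\log^2(1/\delta).
$$

The exponent $2$ is the one for real responses, and it does not depend on $d$. Theorems 1 and 3 concern the same class of laws when $c_0\le1/2$. On that class, the number of stages needed to transfer polynomial rates lies between the orders $\log(1/\delta)/\log\log(1/\delta)$ and $\log^2(1/\delta)$.

The next result gives a setting in which all the regressions can be fitted from $n$ independent observations.

**Corollary 1.** *Suppose Assumption 1 holds and $\|P_x-P_{x'}\|_{\rm TV}\le C|f(x)-f(x')|$ for some measurable $f:[0,1]^p\to[0,1]^K$. Suppose half of the sample yields a $[0,1]^K$-valued estimator with $\mathbb E\int|\widehat f-f|^2dP_X\le a_n$. Then the estimator can be implemented so that*
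$$
\mathbb E\,\mathcal R(\widehat m)-\mathcal R(m)\le C\big(a_n+n^{-2/(2+K)}\big)\log^4n .
$$

For example, let the coordinates of $f$ be the normalized risks $M(\cdot,y_l)/d$ at $K$ fixed anchors, and suppose they follow the hierarchical model of [17]. ReLU networks then attain the scalar compositional rate for $a_n$, up to logarithms [14]. The resulting exponent involves neither $p$ nor $d$, and there is no coverage term.

**Relation to earlier work.** Definition 1 is a regression version of the statistical query model [13], and $k_d$ is an approximate analogue of calibration dimension [22]. The closest lower bound we know is due to Dagan and Feldman [7]. They show that one round of queries is exponentially inefficient for certain convex linear models. Wasserstein spaces are also known to embed poorly into Hilbert space [3], but distortion bounds do not constrain an arbitrary nonlinear decoder.

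Our lower bounds borrow three devices: the second-moment argument for statistical queries [4], hidden keys that must be learned in order [12, 18], and the large approximate rank of majority-type matrices [23, 24]. We prove the versions we need. The new step is to realize a chain of majority gates inside a well-conditioned barycenter problem in the plane.

Mirror descent [19] with inexact expectations [10], and its use for barycenters [8], are known. Their general guarantees require polynomially many stages. Linear convergence is known for Gaussian barycenters [5]. Theorem 3 combines the standard idea of restarting with two further ingredients. The entropy is placed on transport cost rather than on mass, and the curvature of $\mathcal Y$ justifies clipping the potentials.

## 4 Final Remarks

Under quadratic growth, scalar regression accuracy can be transferred almost without loss to multivariate distributional responses. In the worst case, the transfer requires an unbounded number of stages.

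The results have three limitations. First, the powers of the logarithms in the upper and lower bounds do not match. Second, Theorem 1 concerns guarantees that depend only on the accuracy of the fits. It does not restrict analyses that exploit the structure of their errors, or methods that return to the paired data, such as the local Fréchet step in [11]. Third, the targets in Theorem 3 depend on earlier fits and need not be smooth in $x$. Corollary 1 handles this through a sufficient index. It remains open whether neural networks can fit them directly under weaker conditions.

# Appendix: Proofs

## A.1 Auxiliary results for the lower bounds

We work in a planar disc of radius $2$ inside $\mathbb R^d$. Scaling by $1/4$ and translating places this disc in $\Omega$. This divides risks by $16$ and preserves growth constants.

A *configuration* is an element $\mathbf w=(w_i)_{i\in\mathbb Z/N\mathbb Z}$ of $(\mathbb R^d)^N$. Write
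$$
[\mathbf w]=\frac1N\sum_i\boldsymbol\delta_{w_i},\qquad\langle\mathbf y,\mathbf w\rangle=\frac1N\sum_iy_i\cdot w_i,
$$
and let $\|\cdot\|$ be the associated norm. For a permutation $\pi$, let $\mathbf w^\pi=(w_{\pi(i)})_i$. We call $\mathbf w$ *$\kappa$-aligned with $\mathbf y$* if
$$
\langle\mathbf y,\mathbf w-\mathbf w^\pi\rangle\ge\kappa\|\mathbf w-\mathbf w^\pi\|^2\qquad\text{for every }\pi .
$$
The first lemma is a discrete relative of the variance inequalities in [1, 5].

**Lemma 1.** *Let $\mathbf w$ be a random configuration with finitely many values and mean $\mathbf y$. Suppose $\mathbf w$ equals a fixed configuration $\mathbf z$ on an event $E$. Off $E$, suppose it is $\kappa$-aligned with $\mathbf y$ for a random $\kappa>0$ with $\mathbb E[\kappa^{-1}1_{E^c}]\le1$. Then the law $P$ of $[\mathbf w]$ satisfies*
$$
F_P(\nu)-F_P([\mathbf y])\ge\tfrac12W^2(\nu,[\mathbf y])
$$
*for every $\nu$ with finite second moment.*

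*Proof.* Take $Z\sim\nu$ and a uniform index $I$ such that $(Z,z_I)$ is an optimal coupling. Put $D=\mathbb E|Z-y_I|^2\ge W^2(\nu,[\mathbf y])$.

Fix a value of $\mathbf w$ off $E$. Extend the coupling by a uniform index $I'$ such that $(Z,w_{I'})$ is optimal. By Birkhoff's theorem, the law of $(I,I')$ is a mixture of permutation couplings. With $b^2=\mathbb E|w_I-w_{I'}|^2$, alignment and Cauchy–Schwarz give
$$
W^2(\nu,[\mathbf w])-\mathbb E|Z-w_I|^2=2\,\mathbb E\,Z\cdot(w_I-w_{I'})\ge2\kappa b^2-2b\sqrt D\ge-\frac D{2\kappa}.
$$
On $E$, the left side is zero. Averaging over $\mathbf w$, drawn independently of $(Z,I)$, gives
$$
F_P(\nu)\ge D+\mathbb E\|\mathbf w-\mathbf y\|^2-D/2 .
$$
Finally, $F_P([\mathbf y])\le\mathbb E\|\mathbf w-\mathbf y\|^2$. ∎

Now let $N=4H$, $h=2\pi/N$ and $\alpha=h/60$. Consider two interlaced regular polygons,
$$
z_i=(\cos ih,\sin ih),\qquad \zeta_i=\big(\cos(i+\tfrac12)h,\ \sin(i+\tfrac12)h\big).
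$$
There are two optimal matchings between them, one in each direction of rotation. The next lemma shows that, after a small perturbation, a single inner product decides between these two.

**Lemma 2.** *Let $\mathbf y=\varrho\mathbf z+\mathbf e$, where $\varrho\in[1/2,1]$ and $\max_i|e_i|\le\alpha$. Let $\max_i|\omega_i|\le\alpha$.*

*(a) The configuration $\mathbf z+\boldsymbol\omega$ is $1/80$-aligned with $\mathbf y$.*

*(b) For $\mathbf w=\boldsymbol\zeta+\boldsymbol\omega$, put $w_i^+=w_i$, $w_i^-=w_{i-1}$ and $\Gamma=\langle\mathbf y,\mathbf w^+-\mathbf w^-\rangle$. If $\Gamma\ne0$, then $\mathbf w^{\operatorname{sgn}\Gamma}$ is $\kappa$-aligned with $\mathbf y$ for $\kappa=\min\{|\Gamma|/(8h^2),1/160\}$.*

*Proof.* We start with (b). Write $\pi(i)=i+k_i$ with integers $-N/2\le k_i<N/2$. The sum $\sum_ik_i$ is a multiple of $N$.

- If $\sum_ik_i\ge0$, set $\sigma=+$ and $l_i=k_i$.
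- If $\sum_ik_i\le-N$, set $\sigma=-$ and $l_i=k_i+1$.

In both cases,
$$
\sum_ik_i(k_i+1)\ge Q:=\sum_il_i^2\ge\sum_i|l_i| .
$$
Define $\boldsymbol\zeta^\sigma$ and $\boldsymbol\omega^\sigma$ by the same shifts as $\mathbf w^\sigma$. Then
$$
z_i\cdot(\zeta_i^\sigma-\zeta_{\pi(i)})=2\sin\frac{k_ih}2\,\sin\frac{(k_i+1)h}2\ge\frac{2h^2}{\pi^2}k_i(k_i+1).
$$
Reindexing shows that
$$
\Big|\sum_iz_i\cdot(\omega_i^\sigma-\omega_{\pi(i)})\Big|=\Big|\sum_i(z_{i+l_i}-z_i)\cdot\omega_{\pi(i)}\Big|\le\alpha hQ .
$$
Also $|w_i^\sigma-w_{\pi(i)}|\le2h|l_i|$, so the term involving $\mathbf e$ is at most $2\alpha hQ$ in absolute value. Therefore
$$
\langle\mathbf y,\mathbf w^\sigma-\mathbf w^\pi\rangle\ge\Big(\frac1{\pi^2}-\frac1{20}\Big)\frac{h^2Q}N\ge\frac{h^2Q}{20N}\ge\frac1{80}\|\mathbf w^\sigma-\mathbf w^\pi\|^2 .
$$
This proves the claim if $\sigma=\operatorname{sgn}\Gamma$. Otherwise, since $\|\mathbf w^+-\mathbf w^-\|^2\le4h^2$,
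$$
\langle\mathbf y,\mathbf w^{-\sigma}-\mathbf w^\pi\rangle\ge|\Gamma|+\tfrac1{80}\|\mathbf w^\sigma-\mathbf w^\pi\|^2\ge\kappa\|\mathbf w^{-\sigma}-\mathbf w^\pi\|^2 .
$$

For (a), take $l_i=k_i$ and use $z_i\cdot(z_i-z_{\pi(i)})=2\sin^2(k_ih/2)\ge2h^2k_i^2/\pi^2$. The two perturbation bounds are unchanged. ∎

For $c=(c_0,\dots,c_{H-1})$, define a configuration $Ac$ by
$$
(Ac)_{4l}=c_l\zeta_{4l},\qquad(Ac)_{4l+2}=-c_l\zeta_{4l+2},\qquad(Ac)_i=0\ \text{ for odd }i .
$$
Let $(\partial\mathbf w)_i=w_i-w_{i-1}$ and $B=\partial A$. The entries of $Bc$ at $4l,\dots,4l+3$ are $c_l$ times $\zeta_{4l},-\zeta_{4l},-\zeta_{4l+2},\zeta_{4l+2}$. Note that $\zeta_i\cdot(z_i-z_{i+1})=0$, and that $\zeta_i\cdot(2\zeta_i-\zeta_{i-1}-\zeta_{i+1})$ does not depend on $i$. It follows that
$$
\langle\mathbf z,\partial\boldsymbol\zeta\rangle=\langle\mathbf z,Bc\rangle=\langle Bc,\partial\boldsymbol\zeta\rangle=0,\qquad\langle Bu,Bc\rangle=\frac{u\cdot c}H. \tag{3}
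$$

Let $c^0,\dots,c^R$ be finitely valued random vectors in $[-1,1]^H$, and let $\xi$ be an independent uniform sign. Given positive weights with $\sum_jt_j\le1/2$, consider the law $P$ of
$$
Y=\begin{cases}[\mathbf z+\alpha Bc^0]&\text{with probability }t_0,\\ [\boldsymbol\zeta+\alpha\xi Ac^j]&\text{with probability }t_j,\quad 1\le j\le R,\\ [\mathbf z]&\text{otherwise.}\end{cases} \tag{4}
$$
Put $\varrho=1-(1-\cos(h/2))\sum_{j\ge1}t_j$ and $m_u=[\varrho\mathbf z+\alpha Bu]$.

**Lemma 3.** *Suppose $u\in\mathbb R^H$ satisfies*
$$
u=t_0\mathbb Ec^0+\frac12\sum_{j\ge1}t_j\,\mathbb E[\operatorname{sgn}(u\cdot c^j)c^j],\qquad 80t_0+28800H\sum_{j\ge1}t_j\,\mathbb E\frac1{|u\cdot c^j|}\le1. \tag{5}
$$
*Then $F_P(\nu)-F_P(m_u)\ge W^2(\nu,m_u)/2$ for all $\nu$. Moreover, for all $u,u'\in[-1,1]^H$,*
$$
W^2(m_u,m_{u'})=\alpha^2|u-u'|^2/H. \tag{6}
$$

*Proof.* The first part of (5) gives $u\in[-1,1]^H$. Set $\mathbf y=\varrho\mathbf z+\alpha Bu$. For $\mathbf w=\boldsymbol\zeta+\alpha Ac$, (3) gives $\Gamma=\alpha^2u\cdot c/H$. Label the atoms of $[\mathbf w]$ as $\mathbf w^\sigma$, where $\sigma=\operatorname{sgn}(u\cdot c)$. By Lemma 2(b), this labeling is aligned with $\mathbf y$, with $\kappa=|u\cdot c|/(28800H)$.

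We have $\mathbf w^\sigma=(\mathbf w^++\mathbf w^-)/2+\sigma\,\partial\mathbf w/2$. The average of these labelings over $c$ and $-c$ is therefore
$$
\cos(h/2)\,\mathbf z+\frac\alpha2\operatorname{sgn}(u\cdot c)\,Bc .
$$
By (5), the labeled response in (4) has mean $\mathbf y$. Lemma 2(a) and the second part of (5) verify the remaining hypothesis of Lemma 1.

For (6), corresponding atoms are at distance at most $2\alpha$. All other pairs are at distance at least $h/\pi-2\alpha>2\alpha$. The identity matching is thus optimal, and (3) gives its cost. ∎

The last lemma provides a function that correlates with majority but is hard to detect without knowing a key. For odd integers $S$, put
$$
g(S)=\sin(\pi S/4)\Big\{\frac{\sin(\pi S/16)}{\pi S/16}\Big\}^2,\qquad\gamma=\cos(\pi/8).
$$
The function $g$ is odd, and $|g|\le1$.

**Lemma 4.** *Let $L\ge19$ be odd, and let $a,s$ be independent and uniform on $\{\pm1\}^L$. With $S=a\cdot s$,*
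$$
\rho:=\mathbb E[g(S)\operatorname{sgn}S]\ge\frac1{4\pi\sqrt L},\qquad\mathbb E|g(S)|\le\frac C{\sqrt L}.
$$
*Every Hilbert-space-valued function $f$ on $\{\pm1\}^L$ satisfies*
$$
\mathbb E_s\big\|\mathbb E_a[f(a)g(a\cdot s)]\big\|^2\le\gamma^{2L}\,\mathbb E_a\|f(a)\|^2. \tag{7}
$$

*Proof.* Let $\tau$ be $\pi/4$ plus two independent uniform variables on $[-\pi/16,\pi/16]$. Then $g(S)=\mathbb E_\tau\sin(\tau S)$ and $\tau\in[\pi/8,3\pi/8]$. Since
$$
e^{\mathrm i\tau\sum_la_l}=\prod_l(\cos\tau+\mathrm ia_l\sin\tau),
$$
every Walsh coefficient of $a\mapsto g(\sum_la_l)$ has modulus at most $\gamma^L$. Parseval's identity for convolution on the cube gives (7).

For odd $S$, we have $\operatorname{sgn}S=\pi^{-1}\int_0^\pi\sin(S\theta)/\sin\theta\,d\theta$. Hence
$$
\rho=\frac1{2\pi}\,\mathbb E_\tau\int_0^\pi\frac{\cos^L(\theta-\tau)-\cos^L(\theta+\tau)}{\sin\theta}\,d\theta .
$$
The integrand is nonnegative, because $L$ is odd and $\cos(\theta-\tau)\ge\cos(\theta+\tau)$. When $|\theta-\tau|\le L^{-1/2}$, it is at least $1/2-\gamma^L\ge1/4$. This proves the bound on $\rho$.

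Finally, $g$ is absolutely summable, and every value of $S$ has probability at most $C/\sqrt L$. ∎

## A.2 Proof of Theorem 1

**Step 1: the family of laws.** Let $L\ge19$ be the smallest odd integer with $R\gamma^{2L}\le\delta^2/4$. Then $L\le C\log(R/\delta)$. Divide $H=(R+1)L$ coordinates into $R+1$ blocks of length $L$. Draw independent uniform keys $s_1,\dots,s_{R+1}\in\{\pm1\}^L$.

Let $X$ be uniform on two points $x_\theta$, $\theta=\pm1$. Given $X=x_\theta$, draw $Y$ from (4) with the following vectors, which vanish outside the indicated blocks. Densities are relative to uniform signs.

- The vector $c^0$ equals $b$ on block $1$, where $b$ has density $1+\theta\operatorname{sgn}(b\cdot s_1)$.
- For $j\ge1$, the vector $c^j$ equals $(a,b)$ on blocks $j,j+1$, where $(a,b)$ has density $1+\theta\,g(a\cdot s_j)\operatorname{sgn}(b\cdot s_{j+1})$.

We can then write
$$
P_{x_\theta}=P_*+\theta\sum_{j=0}^Rt_j\Delta_j .
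$$
The law $P_*$ involves no key. The signed measure $\Delta_0$ involves only $s_1$, and $\Delta_j$ involves only $s_j,s_{j+1}$. In particular, $P_Y=P_*$, so the marginals reveal no key.

**Step 2: the conditional means.** Let $\mu=\mathbb E|a\cdot s|/L$ for uniform $a$. Khintchine's inequality gives $\mu\ge(2L)^{-1/2}$, so $\rho\mu\ge c_1/L$ for an absolute constant $c_1\in(0,1]$. Choose
$$
t_j=\frac{\chi^j}{160}\quad(0\le j\le R),\qquad t_{R+1}=0,\qquad\chi=\frac{c_1}{460800\,R^2L^2}.
$$
For $\theta=1$, we claim that (5) holds with $u=(\beta_1s_1,\dots,\beta_{R+1}s_{R+1})$, where
$$
\beta_1=\mu t_0+\frac{\mu t_1}2,\qquad\beta_j=\frac{\rho\mu t_{j-1}+\mu t_j}2\quad(j\ge2).
$$

Indeed, $c_1t_{j-1}/(2L)\le\beta_j\le2t_{j-1}$, which implies $L\beta_{j+1}\le\beta_j/2$. Since $|a\cdot s_j|\ge1$,
$$
\operatorname{sgn}(u\cdot c^j)=\operatorname{sgn}(a\cdot s_j),\qquad|u\cdot c^j|\ge\beta_j/2 .
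$$
Consequently, $\mathbb E[\operatorname{sgn}(u\cdot c^j)c^j]$ equals $\mu s_j$ on block $j$ and $\rho\mu s_{j+1}$ on block $j+1$. Also, $\mathbb Ec^0$ equals $\mu s_1$ on block $1$. This proves the equation in (5). The left side of the inequality in (5) is at most
$$
\frac12+28800(R+1)L\cdot R\cdot\frac{4L\chi}{c_1}\le1 .
$$

Since $g$ is odd, the law for $\theta=-1$ is the law for $\theta=1$ with keys $(-1)^js_j$. By Lemma 3, Assumption 1 holds with $c_0=1/2$, and $m(x_1)=m_u$.

**Step 3: revealing one key per stage.** Consider an auxiliary run of the reduction in which stage $r$ receives
$$
\widetilde h_r(x_\theta)=\int\Phi_r(x_\theta,\cdot)\,d\Big(P_*+\theta\sum_{j<r}t_j\Delta_j\Big).
$$
By induction, $\Phi_r$ depends only on the seed and $s_1,\dots,s_{r-1}$. The output $\widetilde m$ depends only on the seed and $s_1,\dots,s_R$.

For $j\ge r$, we have $\int\Phi_r(x_\theta,\cdot)\,d\Delta_j=\mathbb E_a[f(a)g(a\cdot s_j)]$. Here $f(a)$ is the uniform average over $b,\xi$ of
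$$
\operatorname{sgn}(b\cdot s_{j+1})\,\Phi_r\big(x_\theta,[\boldsymbol\zeta+\alpha\xi Ac^j]\big).
$$
Thus $\|f\|\le1$, and $f$ is independent of $s_j$. By (7), Minkowski's inequality and $\sum_jt_j\le1$,
$$
\mathbb E\int\|\widetilde h_r-h_r\|^2dP_X\le\gamma^{2L}.
$$
By Markov's inequality, all $R$ auxiliary fits are $\delta$-accurate with probability at least $3/4$.

Define the actual fitting rule to return $\widetilde h_r$ when it is $\delta$-accurate, and $h_r$ otherwise. This rule is always $\delta$-accurate, and $\widehat m=\widetilde m$ with probability at least $3/4$.

**Step 4: the last key.** Replacing $s_{R+1}$ by $-s_{R+1}$ leaves $\widetilde m$ unchanged. By (6), it moves $m(x_1)$ by $2\Delta$, where $\Delta=\alpha\beta_{R+1}/\sqrt{R+1}$. Hence $W(\widetilde m(x_1),m(x_1))\ge\Delta$ with probability at least $1/2$. The same inequality holds for $\widehat m$ with probability at least $1/4$. Quadratic growth and $P_X(x_1)=1/2$ give
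$$
\mathbb E\{\mathcal R(\widehat m)-\mathcal R(m)\}\ge\frac{\Delta^2}{16}\ge\frac{c\,\chi^{2R}}{R^3L^4}\ge(CRL)^{-4R-4}.
$$
This is an average over the keys, so some fixed choice of keys satisfies the same bound. ∎

## A.3 Proof of Theorem 2

**Step 1: a majority function far from the features.** Let $L\ge19$ be odd, put $H=2L$, and suppose $k<\rho^2\gamma^{-2L}/16$. Write $\mathbf 1$ for the all-ones vector in $\mathbb R^L$. For $a\in\{\pm1\}^L$, define
$$
\bar f_i(a)=\mathbb E_\xi\Big\{f_i\big([\boldsymbol\zeta+\alpha\xi A(a,\mathbf 1)]\big)-f_i\big([\boldsymbol\zeta+\alpha\xi A(a,-\mathbf 1)]\big)\Big\}.
$$
Let $\mathcal V$ be the span of these $k$ functions. Let $\Pi$ be the orthogonal projection onto $\mathcal V$ under the uniform measure. Put $g_s(a)=g(a\cdot s)$ and $c_2=\rho/(2\mathbb E|g_s|)$. By Lemma 4, $c\le c_2\le1/2$.

Applying (7) to an orthonormal basis of $\mathcal V$ gives $\mathbb E_s\|\Pi g_s\|_2^2\le k\gamma^{2L}$. We may therefore fix $s$ with $\|\Pi g_s\|_2<\rho/4$. If some $f\in\mathcal V$ were uniformly within $c_2$ of $\operatorname{sgn}(a\cdot s)$, we would have
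$$
\rho/2\le\mathbb E_a[fg_s]\le2\|\Pi g_s\|_2<\rho/2,
$$
which is impossible. By $\ell_1$–$\ell_\infty$ duality, there is a function $\vartheta$ on the cube such that
$$
\sum_a|\vartheta(a)|=1,\qquad\sum_a\vartheta(a)\bar f_i(a)=0\ \text{ for all }i,\qquad\beta:=\sum_a\vartheta(a)\operatorname{sgn}(a\cdot s)\ge c_2 .
$$

**Step 2: two laws with equal feature means.** Define $P^\pm$ by (4) with $R=1$,
$$
t_0=\frac1{160},\qquad t_1=\frac{t_0}{230400L},\qquad c^0=(s,0),\qquad c^1=(a,\pm\operatorname{sgn}\vartheta(a)\,\mathbf 1),
$$
where $a$ has mass function $|\vartheta|$. Then
$$
\mathbb E_{P^+}f_i-\mathbb E_{P^-}f_i=t_1\sum_a\vartheta(a)\bar f_i(a)=0 .
$$
Every decoder thus returns the same prediction under both laws. Set
$$
u^\pm=\Big(t_0s+\frac{t_1}2\mathbb E[\operatorname{sgn}(a\cdot s)a],\ \pm\frac{t_1\beta}2\mathbf 1\Big).
$$
We have $|u^\pm\cdot c^1-t_0\,a\cdot s|\le t_1L\le t_0/2$. Hence $u^\pm\cdot c^1$ has the sign of $a\cdot s$ and modulus at least $t_0/2$. Both parts of (5) follow.

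By Lemma 3, both laws have growth constant $1/2$, and their means are at squared distance $\alpha^2t_1^2\beta^2/2\ge cL^{-4}$. The common prediction has excess risk at least one eighth of this under one of the two laws. Choosing $L$ to be a sufficiently small multiple of $\varepsilon^{-1/4}$ proves
$$
k_d(\varepsilon)\ge\rho^2\gamma^{-2L}/16\ge\exp(c\varepsilon^{-1/4}).
$$
All responses have $N=8L$ atoms. ∎

## A.4 Auxiliary result for the upper bounds

The following facts are standard consequences of semiconcavity; compare [1, 2].

**Lemma 5.** *Let $F=F_P$ have minimizer $m$. For $\mu\in\mathcal Y$, put $\bar\varphi=\mathbb E_P\varphi_{\mu,Y}$. Then, for all $\mu'\in\mathcal Y$,*
$$
F(\mu)-F(m)\le W^2(\mu,m),\qquad F(\mu)-F(\mu')\le\int\bar\varphi\,d(\mu-\mu'). \tag{8}
$$
*Moreover, there is $G\ge0$ with $\int G^2d\mu\le W^2(\mu,m)$ such that, for every atom $z$ of $\mu$ and every $z'\in\Omega$,*
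$$
\bar\varphi(z')-\bar\varphi(z)\le|z'-z|^2+2|z'-z|\,G(z). \tag{9}
$$

*Proof.* The second inequality in (8) is weak duality.

Draw $Y\sim P$. Given $Y$, draw $(Z,U)$ from an optimal coupling of $\mu$ and $Y$, chosen measurably [25, Corollary 5.22]. Then $Z$ is independent of $Y$. Put $\bar U(z)=\mathbb E[U\mid Z=z]\in\Omega$ and $G(z)=|z-\bar U(z)|$. If $Z'\sim\mu'$ is conditionally independent of $(Y,U)$ given $Z$, then
$$
F(\mu')\le\mathbb E|Z'-U|^2=F(\mu)+\mathbb E|Z'-Z|^2+2\,\mathbb E(Z'-Z)\cdot(Z-\bar U(Z)).
$$
Taking $Z'=\bar U(Z)$ gives $\int G^2d\mu\le F(\mu)-F(m)$. When $\mu=m$, this forces $G=0$. The display then gives $F(\mu')-F(m)\le W^2(\mu',m)$ for every $\mu'$. This proves the first inequality in (8) and the bound on $G$.

Finally, duality gives $\varphi_{\mu,Y}(z')-\varphi_{\mu,Y}(Z)\le|z'-U|^2-|Z-U|^2$ almost surely. Conditioning on $Z=z$ yields (9). ∎

## A.5 Proof of Proposition 1

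Let $d=1$. The Fréchet mean has the mean quantile function, and excess risk is squared $L_2$ distance to that function. Regress the quantile function and project the fit onto the closed convex set of quantile functions. The excess risk is at most $\delta^2$. Replacing a quantile function by its averages over $k$ equal intervals has squared error at most $1/k$, which bounds $k_1(\varepsilon)$.

For general $d$, round locations to a grid of $Cr^{-d}$ points and take a $cr^2$-net of the weights in $\ell_1$. This gives an $r$-net of $\mathcal Y$ whose size $k$ satisfies $\log k\le Cr^{-d}\log(1/r)$. By (8), its best element has excess risk at most $r^2$. Taking $r=\sqrt\varepsilon$ bounds $k_d(\varepsilon)$.

With $\delta$-accurate fits, the rule of Example 1 on this net has excess risk at most $r^2+2d\sqrt k\,\delta$. Choose $r$ so that $Cr^{-d}\log(1/r)=\log(1/\delta)$. ∎

## A.6 Proof of Theorem 3

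The counts of stages and coordinates follow from the construction. Fix $x$, and write $F=M(x,\cdot)$ and $m=m(x)$. In this proof, $\langle\cdot,\cdot\rangle$ is the usual inner product of arrays.

Steps 1–4 concern a phase that begins with $W(\nu,m)\le r$. Every $q\in\mathcal Q$ then satisfies
$$
W(\mu_q,\nu)\le r,\qquad W(\mu_q,m)\le2r,\qquad\mu_q\ge\eta\nu,\qquad q(z,v)\le\nu(z)|v|^2/r^2. \tag{10}
$$
Only the second inequality uses the hypothesis on $\nu$.

Let $\bar\varphi_t$ be the mean potential at $\mu_{q_t}$, and define
$$
\ell_t(z,v)=\frac{\bar\varphi_t(z\oplus v)-\bar\varphi_t(z)}{|v|^2},\qquad e_t=\widehat\ell_t-\ell_t,\qquad E_t^2=\frac{4d|V|}{r^2}\|\widehat h(x)-h(x)\|^2,
$$
where $h$ is the regression function at this step. By the last inequality in (10) and Cauchy–Schwarz,
$$
\langle e_t^2,q\rangle\le E_t^2,\qquad\langle|e_t|,q\rangle\le E_t\qquad\text{for all }q\in\mathcal Q. \tag{11}
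$$
Put $\bar E^2=T^{-1}\sum_tE_t^2$.

**Step 1: a comparator.** Let $(Z,Z+w)$ be an optimal coupling of $\nu$ and $m$. If $|w|>\eta r$, then with probability $1-\eta$ move $Z$ to $Z\oplus v$, where $v$ is given by (1). Otherwise leave $Z$ in place. Define
$$
q^*(z,v)=\frac{|v|^2}{r^2}\,\mathbb P(Z=z\text{ and the move }v\text{ is made}).
$$
Since $|v|\le|w|$ and $\mathbb E|w|^2\le r^2$, we have $q^*\in\mathcal Q$. The moved point has law $\mu_{q^*}$. Projection onto $\Omega$ is a contraction, so
$$
W^2(\mu_{q^*},m)\le(2\eta^2+\eta)r^2\le2\eta r^2 .
$$
By (10), $q^*/q_1\le8\cdot4^J|V|/\eta^2$. Hence $\operatorname{KL}(q^*\|q_1)\le\Lambda$.

**Step 2: the effect of clipping.** Let $A_t=\{\widehat\ell_t<-2\}$, and let $q'=q^*1_{A_t^c}\in\mathcal Q$. Cancelling the moves in $A_t$ gives $W^2(\mu_{q'},\mu_{q^*})\le r^2q^*(A_t)$. By the first part of (8),
$$
F(\mu_{q'})-F(m)\le4\eta r^2+2r^2q^*(A_t).
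$$
The second part of (8) and (11) give
$$
F(\mu_{q_t})-F(\mu_{q'})\le r^2\langle\ell_t,q_t-q'\rangle\le r^2\{\langle\widehat\ell_t,q_t-q'\rangle+2E_t\}.
$$
Now $\widehat\ell_t\le g_t$ and $\langle g_t,q^*\rangle=\langle\widehat\ell_t,q'\rangle-2q^*(A_t)$. Adding the two bounds yields
$$
F(\mu_{q_t})-F(m)\le r^2\{\langle g_t,q_t-q^*\rangle+4\eta+2E_t\}. \tag{12}
$$

**Step 3: a second-moment bound.** By (9), $\ell_t(z,v)\le1+2G(z)/|v|$. By Lemma 5 and (10),
$$
\int G^2d\nu\le\eta^{-1}\int G^2d\mu_{q_t}\le4r^2/\eta .
$$
Since $\sum_vq_t(z,v)/|v|^2\le\nu(z)/r^2$, it follows that $\langle(\ell_t)_+^2,q_t\rangle\le2+32/\eta$. We also have $g_t^2\le4+2(\ell_t)_+^2+2e_t^2$. Therefore
$$
\langle g_t^2,q_t\rangle\le68/\eta+2E_t^2. \tag{13}
$$
The constant $68/\eta$ does not depend on $r$, which is why each phase is short.

**Step 4: contraction.** We have $\lambda g_t\ge-1$, and $e^{-b}\le1-b+b^2$ for $b\ge-1$. The Pythagorean inequality for the KL projection gives
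$$
\operatorname{KL}(q^*\|q_{t+1})-\operatorname{KL}(q^*\|q_t)\le\lambda\langle g_t,q^*\rangle+\langle e^{-\lambda g_t}-1,q_t\rangle\le-\lambda\langle g_t,q_t-q^*\rangle+\lambda^2\langle g_t^2,q_t\rangle .
$$
Summing over $t$ and using (13),
$$
\frac1T\sum_t\langle g_t,q_t-q^*\rangle\le\frac\Lambda{\lambda T}+\lambda\Big(\frac{68}\eta+2\bar E^2\Big)\le2\eta+\bar E^2 .
$$
The function $F$ is convex under mixtures. By (12), the measure $\bar\mu=T^{-1}\sum_t\mu_{q_t}$ satisfies
$$
F(\bar\mu)-F(m)\le r^2(6\eta+2\bar E+\bar E^2).
$$
If $\bar E\le\eta$, Assumption 1 gives $W^2(\bar\mu,m)\le9\eta r^2/c_0=r^2/16$. After rounding, $W(\nu_{j+1},m)\le r/2$.

**Step 5: combining the phases.** Initially $W(\nu_0,m)\le r_0$. If $\bar E\le\eta$ in every phase, then $W^2(\nu_J,m)\le d\,4^{-J}$.

Otherwise, let $j$ be the first phase with $\bar E>\eta$. Then $W(\nu_j,m)\le r_j$. Whatever the fits are, the first inequality in (10) and the rounding rule give $W(\nu_{i+1},\nu_i)\le5r_i/4$ for every $i$. Hence $W(\nu_J,m)\le4r_j$. Moreover, $\bar E>\eta$ means that
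$$
r_j^2<\frac{4d|V_j|}{\eta^2T}\sum_t\|\widehat h_{j,t}(x)-h_{j,t}(x)\|^2 .
$$
In both cases, (8) yields
$$
F(\nu_J)-F(m)\le d\,4^{-J}+\frac{CJ}T\sum_{j,t}\|\widehat h_{j,t}(x)-h_{j,t}(x)\|^2 .
$$
Integrating over $x$ proves (2). ∎

## A.7 Proof of Corollary 1

We may assume that $n$ is large. Take $J=\lceil\log_2n\rceil$, and split the second half of the sample into $JT$ batches of size $n'\ge cn/\log^2n$. Partition $[0,1]^K$ into cubes of side $b\asymp n^{-1/(2+K)}$. Their preimages under $\widehat f$ partition the predictor space. Let $\mathcal C(x)$ be the cell containing $x$.

At each stage, use a fresh batch. Let $\widehat h(x)$ be the average of $\Phi(x,Y_i)$ over $X_i\in\mathcal C(x)$, or zero if there is no such observation. Condition on $\widehat f$ and the earlier batches.

The mean squared deviation of $\widehat h(x)$ from $\mathbb E[\Phi(x,Y)\mid X\in\mathcal C(x)]$ is at most $C/\{n'P_X(\mathcal C(x))\}$. Its integral is at most $Cb^{-K}/n'$. By the total variation condition, this cell mean differs from $h(x)$ by at most
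$$
C\Big\{b+|\widehat f(x)-f(x)|+\mathbb E\big[\,|\widehat f(X)-f(X)|\ \big|\ X\in\mathcal C(x)\big]\Big\}.
$$
Jensen's inequality now gives $\mathbb E\delta_{j,t}^2\le C(a_n+b^2+b^{-K}/n')$. Taking expectations in (2) completes the proof. ∎
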